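# A SHORT PROOF OF THE ORACLE INEQUALITY FOR HERMITE ESTIMATION IN A NOISY CONVOLUTION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f$ is to be recovered from noisy values of $f\star g$ on a regular grid, the kernel $g$ being known. Sacko (2022) obtained an oracle inequality for a Fourier-Hermite estimator whose dimension is chosen by a Goldenshluger-Lepski rule. We give a short proof of this theorem, which needs no empirical process, no truncation of the noise and no Talagrand inequality. The only probabilistic estimate is one Gaussian integral. The proof allows any positive penalty constant, lowers the regularity threshold from $17/6$ to $1$, and removes the logarithm from the residual term. It also covers the Hermite-Hermite estimator.

**Key words:** Deconvolution; Fixed design regression; Goldenshluger-Lepski method; Hermite basis

**AMS Classification:** 62G05 - 62G08

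## 1. Introduction

Suppose that we observe

$$y(x_i)=h(x_i)+\varepsilon_i,\qquad h=f\star g,\qquad x_i=iT/n,\quad -n\le i\le n-1. \tag{1}$$

The errors are i.i.d. and centered, with variance $\sigma^2\in(0,\infty)$. The kernel $g$ and the numbers $\sigma$ and $T>0$ are known, and the target is $f$.

Rice and Rosenblatt (1983) treated this problem on a bounded interval by splines, and Comte et al. (2017) on the half-line by Laguerre functions. On the whole line, Sacko (2022) fits $h$ by least squares in the Hermite basis, inverts the convolution, and selects the dimension in the manner of Goldenshluger and Lepski (2011). The main result there is the oracle inequality of Theorem 3.7. Its analogue for a second estimator is Theorem 4.3.

The only proof we know of is the original one. It writes the stochastic error as the supremum of an empirical process and truncates the noise. It then applies Talagrand's inequality to the bounded part and estimates the other part separately. The bias is handled by the trapezoidal rule, with uniform bounds on the Hermite functions and their first two derivatives.

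We proceed differently. In dimension $k$, the squared stochastic error is at most a deterministic multiple of $|P_k\varepsilon|^2$, where $P_k$ is an orthogonal projector of rank $k$. The expected excess of this quantity over a fixed multiple of $k$ decays geometrically in $k$. This decay absorbs the polynomial cost of deconvolution.

The tools are classical. The Gaussian integral is the device used by Hsu, Kakade and Zhang (2012), who also apply it to fixed design least squares. Page and Grünewälder (2018) use moment generating functions of quadratic forms to study a Goldenshluger-Lepski rule in reproducing kernel Hilbert spaces. Our deterministic step is a variant of the usual comparison argument; see Lacour and Massart (2016, Section 6.1). Everything we need is proved below, apart from textbook facts on Fourier transforms and Hermite functions.

Section 2 describes the regression step. Section 3 states the theorem, and Section 4 extends it to the second estimator. Section 5 contains the proofs.

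## 2. Hermite regression estimation of $h$

### 2.1. Notations and the Hermite basis

We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R)$ and $|\cdot|$ for the Euclidean norm. We set

$$t^*(u)=\int e^{iux}t(x)\,dx,\qquad \|t\|_n^2=\frac Tn\sum_{i=-n}^{n-1}t(x_i)^2 .$$

The Hermite functions $(\varphi_j)_{j\ge0}$ form an orthonormal basis of $\mathbb L^2(\mathbb R)$. Each $\varphi_j$ is $e^{-x^2/2}$ times a polynomial of degree $j$, and

$$\varphi_j^*=\sqrt{2\pi}\,i^j\varphi_j,\qquad -\varphi_j''+x^2\varphi_j=(2j+1)\varphi_j .$$

Put $a_j(t)=\int t\varphi_j$ and $S_d=\mathrm{span}(\varphi_0,\dots,\varphi_{d-1})$. For a finite combination $t$ of Hermite functions, integration by parts gives

$$\|t'\|^2+\|xt\|^2=\sum_j(2j+1)|a_j(t)|^2. \tag{2}$$

Applying (2) to differences of partial sums extends it to every $t$ for which the series converges. Such a $t$ has a locally absolutely continuous version.

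### 2.2. Regularity spaces

For $s,L>0$, the Sobolev ball $W^s(L)$ and the Sobolev-Hermite ball $W_H^s(L)$ consist of the $t\in\mathbb L^2(\mathbb R)$ satisfying, respectively,

$$\int(1+u^2)^s|t^*(u)|^2du\le L\qquad\text{and}\qquad \sum_j j^sa_j(t)^2\le L .$$

### 2.3. The regression estimator and its bias

Let $1\le d\le n$. A nonzero element of $S_d$ has fewer than $d$ zeros, so the vectors $(t(x_i))_i$ with $t\in S_d$ form a $d$-dimensional subspace of $\mathbb R^{2n}$. Let $P_d$ be the orthogonal projector onto this subspace.

For $z\in\mathbb R^{2n}$, let $\Pi_dz$ be the element of $S_d$ whose values on the grid are $P_dz$. We apply $\Pi_d$ to a function through its values on the grid. The least squares estimator of $h$ is $\widehat h_d=\Pi_dy$. Thus $\mathbb E\widehat h_d=\Pi_dh$ and $\widehat h_d-\mathbb E\widehat h_d=\Pi_d\varepsilon$.

Let $\Psi_d=\big(\frac Tn\sum_i\varphi_j(x_i)\varphi_l(x_i)\big)_{0\le j,l<d}$. Assumptions are labelled as in Sacko (2022).

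**(A0)** For every dimension $d$ in use, $\lambda_{\max}(\Psi_d^{-1})\le\lambda$.

This says that $\|t\|^2\le\lambda\|t\|_n^2$ on $S_d$. Therefore

$$\|\Pi_dz\|^2\le\frac{\lambda T}{n}|P_dz|^2,\qquad z\in\mathbb R^{2n}. \tag{3}$$

**Lemma 2.1.** *Assume (A0). If $h$ is continuous and lies in $W_H^\alpha(L')$ with $\alpha\ge1$, then*

$$\|h-\mathbb E\widehat h_d\|^2\le L'\Big(1+2\lambda+\frac{6\lambda T^2}{n}\Big)d^{-\alpha}.$$

## 3. Fourier-Hermite approach for the estimation of $f$

The remaining assumptions are these.

**(A1)** Both $f$ and $f^*$ are integrable.

**(A2)** The kernel $g$ is integrable and $g^*$ has no zero.

**(A3)** For some $\gamma\ge0$ and $c_1\ge c_1'>0$, we have $c_1'(1+u^2)^\gamma\le|g^*(u)|^{-2}\le c_1(1+u^2)^\gamma$ on $\mathbb R$.

**(A5)** For some $b>0$, we have $\mathbb Ee^{u\varepsilon_1}\le e^{b^2u^2/2}$ on $\mathbb R$.

By (A1), $f$ is essentially bounded. With (A2), it follows that $f,h\in\mathbb L^2(\mathbb R)$, that $h$ is continuous, and that $h^*=f^*g^*$.

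### 3.1. Estimation and adaptive procedure

We recall Sacko's construction. Define

$$\widetilde f_{(d)}(x)=\frac1{2\pi}\int_{-\sqrt{2d}}^{\sqrt{2d}}e^{-iux}\frac{\widehat h_d^*(u)}{g^*(u)}\,du,\qquad \Delta_d=\sup_{|u|\le\sqrt{2d}}|g^*(u)|^{-2},$$

$$v_d=\sigma^2\Delta_d\frac{\lambda Td}{n},\qquad V(d)=2(1+24\log n)\,v_d .$$

By (A3), $\Delta_d\le c_0d^\gamma$ with $c_0=3^\gamma c_1$. The collection of models is $\mathcal M_n=\{1\le d\le n: v_d\le1\}$, assumed nonempty. Given $0<\kappa_1\le\kappa_2$, set

$$\widehat A(d)=\max_{k\in\mathcal M_n}\Big(\|\widetilde f_{(k)}-\widetilde f_{(k\wedge d)}\|^2-\kappa_1V(k)\Big)_+,\qquad \widehat d\in\operatorname*{arg\,min}_{d\in\mathcal M_n}\big\{\widehat A(d)+\kappa_2V(d)\big\}. \tag{4}$$

### 3.2. Oracle inequality

There are two bias terms:

$$B(d)=\frac1{2\pi}\int_{|u|>\sqrt{2d}}|f^*(u)|^2du,\qquad R_b(d)=\max_{k\in\mathcal M_n,\;k\ge d}\Delta_k\|h-\mathbb E\widehat h_k\|^2 .$$

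The first is written $\|f-f_{(\sqrt{2d})}\|^2$ in Sacko (2022).

**Theorem 3.1.** *Assume (A0) to (A3), and let $0<\kappa_1\le\kappa_2$. Then*

$$\mathbb E\|\widetilde f_{(\widehat d)}-f\|^2\le\min_{d\in\mathcal M_n}\big\{10B(d)+20R_b(d)+7\kappa_2V(d)\big\}+\frac{20K}{n}, \tag{5}$$

*where $K$ can be chosen in either of two ways.*

*(i) Under (A5), one can take* $\displaystyle K=e^{b^2/(\kappa_1\sigma^2)}+4c_0b^2\lambda T\sum_{k\ge1}k^\gamma e^{-k/2}$.

*(ii) With or without (A5), one can take* $K=c_0\sigma^2\lambda T\,(8\lambda^2T^2)^{\gamma+2}$.

*If moreover $f\in W^s(L)$ and $h\in W_H^{s+\gamma}(L')$ with $s+\gamma\ge1$, then*

$$\mathbb E\|\widetilde f_{(\widehat d)}-f\|^2\le C_1\min_{d\in\mathcal M_n}\big\{d^{-s}+V(d)\big\}+\frac{C_1'}{n}, \tag{6}$$

*where $C_1=\max\{7\kappa_2,\,10L+20c_0L'(1+2\lambda)\}$ and $C_1'=20K+120c_0L'\lambda T^2$.*

This contains Theorem 3.7 of Sacko (2022), which assumes $\kappa_1\ge12$ and $s+\gamma\ge17/6$ and has residual terms of order $\log(n)/n$. Indeed, $1/n\le2\log(n)/n$ for $n\ge2$. For $n=1$ there is no selection, and (3) and (7) below give (5) with no residual term. The leading constant here is $\max(20,7\kappa_2)$, against $\max(57,7\kappa_2)$ in the original proof.

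**Remark 1 (the two values of $K$).** Either choice gives the oracle inequality, and their proofs are independent. Choice (ii) rests on the observation that (A0) forces $d\le8\lambda^2T^2$. So when $\lambda$ and $T$ are regarded as constants, no concentration argument is needed at all. Comte and Genon-Catalot (2020) noted the analogous growth of inverse Gram matrices for random designs.

It follows that the dimension can tend to infinity only if $\lambda T$ does. Choice (i) is designed for that regime. It is affine in $\lambda T$, and it gives $K/n=O(V(1)/\log n)$ uniformly in $\lambda$ and $T$.

**Remark 2 (dependence of the constants).** In the original statement $T$ is fixed, and the noise enters the residual constant only through $\mathbb E\varepsilon_1^4$. Choice (ii) has this property, since $\sigma^4\le\mathbb E\varepsilon_1^4$.

In (6), $C_1$ involves $c_1$ and $\lambda$, and $C_1'$ involves $L'$. The same is true in the original proof, although its statement does not list these dependences. They can be removed when (A0) is required for all $d\le n$, as in its original wording. In that case $n\le8\lambda^2T^2$, so with $\theta=c_0(1+2\lambda+6\lambda T^2)$, Lemma 2.1 gives

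$$R_b(d)\le L'\theta d^{-s}\le L'^2d^{-s}+8\lambda^2T^2\theta^2/n .$$

## 4. Hermite-Hermite strategy for the estimation of $f$

Sacko's second estimator targets the projection $f_m=\sum_{j<m}a_j(f)\varphi_j$. It is

$$\widetilde f_m=\sum_{j<m}\widehat a_{j,m}\varphi_j,\qquad \widehat a_{j,m}=\frac{(-i)^j}{\sqrt{2\pi}}\int\frac{\widehat h_m^*}{g^*}\,\varphi_j .$$

For a fixed $\rho>0$, put

$$\Sigma(m)=\sup_{|u|\le\sqrt{\rho m}}|g^*(u)|^{-2}+\sum_{j<m}\int_{|u|>\sqrt{\rho m}}\frac{\varphi_j^2}{|g^*|^2},\qquad W(m)=4(1+24\log n)\,\sigma^2\Sigma(m)\frac{\lambda Tm}{n}.$$

Select $\widetilde m$ by rule (4), applied to these estimators with penalty $W$, over the collection $\{1\le m\le n:\sigma^2\Sigma(m)\lambda Tm\le n\}$.

**Theorem 4.1.** *Theorem 3.1 holds for $\widetilde f_{\widetilde m}$ and this collection, with $B(m)$, $\Delta_m$, $V(m)$ and $W^s(L)$ replaced by $\|f-f_m\|^2$, $\Sigma(m)$, $W(m)$ and $W^s_H(L)$, and with $c_0=2c_1(4\gamma+8)^\gamma$.*

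This contains Theorem 4.3 of Sacko (2022).

## 5. Proofs

### 5.1. Proof of Section 2

*Proof of Lemma 2.1.* Let $r=h-\sum_{j<d}a_j(h)\varphi_j$ and $\delta=T/n$. Then $\|r\|^2\le L'd^{-\alpha}$. Since $\alpha\ge1$, (2) gives $\|r'\|^2\le3L'd^{1-\alpha}$.

For $x\in I_i=[x_i,x_i+\delta]$, the Cauchy-Schwarz inequality gives

$$r(x_i)^2\le2r(x)^2+2\delta\int_{I_i}r'^2 .$$

Integrate over $x\in I_i$, sum over $i$, and use $\delta^2d\le T^2/n$:

$$\|r\|_n^2\le2\|r\|^2+2\delta^2\|r'\|^2\le L'(2+6T^2/n)\,d^{-\alpha}.$$

As $\Pi_d$ fixes $S_d$, we have $h-\mathbb E\widehat h_d=r-\Pi_dr$. The two terms are orthogonal in $\mathbb L^2(\mathbb R)$. By (3), the squared norm is at most $\|r\|^2+\lambda\|r\|_n^2$, which proves the lemma. $\square$

### 5.2. Proof of Section 3

*Proof of Theorem 3.1.* Fix $d\in\mathcal M_n$, and put

$$Q_k=|P_k\varepsilon|^2,\qquad \tau=\frac{\kappa_1}{2}(1+24\log n)\sigma^2,\qquad Z=\frac{\lambda T}{n}\sum_{k\in\mathcal M_n}\Delta_k\,(Q_k-\tau k)_+ .$$

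**Step 1: one bound for all dimensions above $d$.** By Plancherel's formula,

$$\|\widetilde f_{(k)}-f\|^2\le B(k)+\Delta_k\|\widehat h_k-h\|^2. \tag{7}$$

By (3) and the definitions of $\tau$ and $Z$,

$$\Delta_k\|\widehat h_k-\mathbb E\widehat h_k\|^2\le\frac{\lambda T}{n}\Delta_kQ_k\le Z+\frac{\kappa_1}{4}V(k).$$

Set $U=B(d)+2R_b(d)+2Z$. Since $B$ is nonincreasing, we obtain

$$\|\widetilde f_{(k)}-f\|^2\le U+\frac{\kappa_1}{2}V(k)\qquad\text{for all }k\in\mathcal M_n,\ k\ge d. \tag{8}$$

**Step 2: the selected dimension.** The terms with $k\le d$ in $\widehat A(d)$ vanish. For $k>d$, (8) gives

$$\|\widetilde f_{(k)}-\widetilde f_{(d)}\|^2\le4U+\kappa_1V(k)+\kappa_1V(d).$$

Hence $\widehat A(d)\le4U+\kappa_1V(d)$. As $\widehat d$ is a minimizer and $\kappa_1\le\kappa_2$,

$$\widehat A(\widehat d)+\kappa_2V(\widehat d)\le4U+2\kappa_2V(d). \tag{9}$$

If $\widehat d\ge d$, then (8) and (9) give $\|\widetilde f_{(\widehat d)}-f\|^2\le3U+\kappa_2V(d)$.

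If $\widehat d<d$, then the definition of $\widehat A(\widehat d)$ and (9) give

$$\|\widetilde f_{(d)}-\widetilde f_{(\widehat d)}\|^2\le\widehat A(\widehat d)+\kappa_1V(d)\le4U+3\kappa_2V(d),$$

and we combine this with (8) at $k=d$.

In both cases,

$$\|\widetilde f_{(\widehat d)}-f\|^2\le10U+7\kappa_2V(d).$$

So (5) follows once we show that $\mathbb EZ\le K/n$.

**Step 3: the expectation of $Z$.** Since $\mathbb EQ_k=\sigma^2k$, we always have

$$\mathbb EZ\le\sum_{k\in\mathcal M_n}v_k. \tag{10}$$

*Choice (i).* If $\tau<4b^2$, then $n^2\le e^{b^2/(\kappa_1\sigma^2)}\le K$. As $v_k\le1$, (10) gives $\mathbb EZ\le n\le K/n$.

Now suppose $\tau\ge4b^2$. Let $G$ be a standard Gaussian vector in $\mathbb R^{2n}$, independent of $\varepsilon$. Then

$$\mathbb Ee^{Q_k/(4b^2)}=\mathbb Ee^{\langle P_kG,\varepsilon\rangle/(\sqrt2\,b)}\le\mathbb Ee^{|P_kG|^2/4}=2^{k/2}.$$

The first equality comes from integrating over $G$. The inequality comes from integrating over the independent $\varepsilon_i$ and using (A5). The last equality holds because $|P_kG|^2$ has the $\chi^2_k$ law.

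Using $x_+\le e^x$, we get

$$\mathbb E(Q_k-\tau k)_+\le4b^2\,\mathbb E\Big(\frac{Q_k}{4b^2}-k\Big)_+\le4b^2\,2^{k/2}e^{-k}\le4b^2e^{-k/2}.$$

Multiplying by $\lambda T\Delta_k/n\le c_0\lambda Tk^\gamma/n$ and summing over $k$ gives $\mathbb EZ\le K/n$.

*Choice (ii).* For $t\in S_k$, (2) gives

$$t(x)^2=\int_{-\infty}^xtt'-\int_x^\infty tt'\le\|t\|\,\|t'\|\le\sqrt{2k}\,\|t\|^2 .$$

Taking $t=\sum_{j<k}\varphi_j(x)\varphi_j$ yields $\sum_{j<k}\varphi_j(x)^2\le\sqrt{2k}$. (A bound of this order is known; see Comte and Lacour (2021).) Hence, by (A0),

$$k/\lambda\le\operatorname{tr}\Psi_k\le2T\sqrt{2k}.$$

Every $k\in\mathcal M_n$ is therefore at most $8\lambda^2T^2$. Since $v_k\le c_0\sigma^2\lambda Tk^{\gamma+1}/n$, (10) gives $\mathbb EZ\le K/n$. This completes the proof of (5).

**Proof of (6).** If $f\in W^s(L)$, then $B(d)\le Ld^{-s}$. Lemma 2.1 with $\alpha=s+\gamma$, together with $\Delta_k\le c_0k^\gamma$, gives

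$$R_b(d)\le c_0L'(1+2\lambda)\,d^{-s}+6c_0L'\lambda T^2/n .$$

Inserting both bounds in (5) proves (6). $\square$

### 5.3. Proof of Section 4

*Proof of Theorem 4.1.* Let $t$ range over the complex combinations of $\varphi_0,\dots,\varphi_{m-1}$ with $\|t\|=1$, and put $\omega_m=\sup_t\|t/g^*\|^2$. By Plancherel's formula, $a_j(f)$ is given by the formula for $\widehat a_{j,m}$ with $h$ in place of $\widehat h_m$. Duality and the Cauchy-Schwarz inequality then give

$$\|\widetilde f_m-f_m\|^2=\frac1{2\pi}\sup_t\Big|\int(\widehat h_m^*-h^*)\frac{t}{g^*}\Big|^2\le\omega_m\|\widehat h_m-h\|^2 .$$

By Pythagoras' theorem, (7) holds for $\widetilde f_m$, with $B(m)=\|f-f_m\|^2$ and with $\omega_m$ in place of $\Delta_m$.

We bound $\omega_m$ in two ways. First, $|t|^2\le\sum_{j<m}\varphi_j^2$ pointwise. Splitting the integral $\|t/g^*\|^2$ at $|u|=\sqrt{\rho m}$ therefore gives $\omega_m\le\Sigma(m)$.

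Second, multiplication by $x$ maps $S_m$ into $S_{m+1}$, with squared norm at most $2m$ by (2). Let $p$ be the integer in $(\gamma,\gamma+1]$. Iterating gives $\|x^pt\|^2\le(2m+2p)^p$, and Jensen's inequality gives $\int|x|^{2\gamma}|t|^2\le(2m+2p)^\gamma$. By (A3),

$$\omega_m\le2^\gamma c_1\big(1+(2m+2p)^\gamma\big)\le c_0m^\gamma .$$

Now set $v_m=\sigma^2\omega_m\lambda Tm/n$. On the collection we have $v_m\le1$ and $W(m)\ge2(1+24\log n)v_m$. With (7) and $\omega_m\le c_0m^\gamma$, these are the only properties of the weights and the penalty used in Section 5.2. That proof therefore gives (5) with $\omega_m$ and $W$ in place of $\Delta_m$ and $V$.

The stated form of (5) follows from $\omega_m\le\Sigma(m)$. Inequality (6) follows from the form with $\omega_m$ exactly as before, because $\|f-f_m\|^2\le Lm^{-s}$ on $W_H^s(L)$. $\square$
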